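# Anti-Hebbian Learning for On-Line Curve and Surface Fitting: Worst-Case Guarantees with an Enlarged Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Points of the unit ball of $\mathbb R^n$ arrive in an arbitrary sequence, and an algebraic surface must be proposed before each point is seen. We show that high-order linear units with a normalized anti-Hebbian rule compete, in orthogonal distance and on every time window, with every surface of degree $d$ chosen in hindsight. The dimension $n$ is fixed, and distances below a resolution $\tau$ count as $\tau$. The guarantees hold in expectation over the learner's random choices, up to an additive transient. With a constant gain and surfaces of degree $O(d/\varepsilon)$, the network is at least as close as the comparison surface to all but a fraction $\varepsilon$ of the points. For small $\tau$ this order of degree is necessary. With a data-dependent gain and degree $O(d\varepsilon^{-1}\log(2/\varepsilon))$, its total least square error is within a factor $1+\varepsilon$ of the optimum, and the same holds for a class of robust losses. Given labels, the same units classify with an error rate within $\varepsilon$ of that of any decision surface of degree $d$, where points within $2\tau$ of that surface count as its errors. The transient, the memory and the arithmetic per point are polynomial in $d$, $1/\varepsilon$ and $\log(1/\tau)$.*

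**Keywords**—Anti-Hebbian learning, Minor components, Curve and surface fitting, Total least square method, On-line learning, Outliers.

## 1. INTRODUCTION

A linear unit can solve a fitting problem by learning. Oja (1982) showed that a Hebbian unit finds the principal component of its input. Xu, Oja, and Suen (1992) reversed the sign of the rule and obtained the minor component, which gives the best hyperplane in the total least square (TLS) sense. They also normalized the gain, observed that this resists outliers, and supplied the unit with monomials of the input in order to fit curved surfaces. Their aim was an adaptive device that fits surfaces optimally despite noise and wild points.

For curved surfaces, a minor component does not achieve this aim. It minimizes a distance in the space of monomials, which can be far from proportional to the distance in the data space. For example, when $r\le1/2$ the points $(r,r)$ and $(1/2,r)$ are equally far from the curve $\xi_1\xi_2=0$, but their residuals are $r^2$ and $r/2$.

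Later work has approached the problem from four sides. First, the algebraic fit has been improved by gradient weighting (Taubin, 1991) and made consistent under specified noise models (Usevich & Markovsky, 2016; González-Sanz, Mordant, Samperio, & Sen, 2025). Second, the study of noisy polynomial reconstruction by Arora and Khot (2003) led to efficient recovery of graphs of polynomials, when the sample locations and the choice of outliers are random (Kane, Karmalkar, & Price, 2017; Arora, Bhattacharyya, Boban, Guruswami, & Kelman, 2024). Third, there are off-line approximation schemes for shapes with few parameters, such as spheres and cylinders (Har-Peled, 2007). Fourth, hyperplanes can be fitted efficiently to arbitrary sequences (Warmuth & Kuzmin, 2012). For surfaces of degree $d$, the general method for arbitrary sequences is exponential weighting (Littlestone & Warmuth, 1994; Ben-David, Pál, & Shalev-Shwartz, 2009). It needs no increase of degree, but it maintains a number of candidates exponential in $d^n$.

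In this paper we show that anti-Hebbian learning, a normalized gain and high-order inputs together solve the problem for arbitrary sequences. Two changes are made: the units form a layer, and the fitted surface may have a larger degree than the comparison surface. Theorem 1 compares the two surfaces point by point, and Theorem 2 compares their TLS errors. Theorem 3 concerns the side of a surface on which a point lies. To our knowledge, these are the first such on-line guarantees with a cost polynomial in the degree and in the logarithm of the resolution.

Several ingredients are known. The update is a space dilation (Shor, 1970) and is related to the whitening rule of Cardoso and Laheld (1996). Its off-line equilibrium is the normalization of Tyler (1987) and Forster (2002), which Hardt and Moitra (2013) used for robust subspace recovery. The squared length of the layer's output is an inverse Christoffel function, a known tool for outlier detection (Lasserre & Pauwels, 2019; Grivet & Travé-Massuyès, 2026). Raising the degree to tolerate errors is the idea of algebraic list decoding (Sudan, 1997). We obtain surfaces by random hyperplane rounding (Goemans & Williamson, 1995), viewed as in Edelman and Kostlan (1995).

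## 2. ON-LINE FITTING PROBLEMS

A *surface of degree $d$* is the real zero set of a nonzero polynomial of degree at most $d$ in $n$ variables, where $d\ge1$. For $n=2$ it is a curve. Comparison surfaces are assumed nonempty, and the distance to an empty set is infinite. Fix $\tau\in(0,1]$ and put

$$r_\tau(x,Z)=\max\{\operatorname{dist}(x,Z),\tau\}. \tag{1}$$

Let $x_1,x_2,\dots$ be any sequence in the closed unit ball, fixed before the learner makes its random choices. At step $t$ the learner proposes a surface $S_t$ and then receives $x_t$. A *window* $J$ is a finite set of consecutive steps. The comparison surface $Z$ may depend on the window and on the whole sequence.

We use two criteria. For the first, say that $Z$ *wins* step $t$ if

$$r_\tau(x_t,Z)<r_\tau(x_t,S_t). \tag{2}$$

We ask that no surface of degree $d$ win often. This resembles the closeness criterion of Pitman (1937) and stability in committee selection (Jiang, Munagala, & Wang, 2020). The second criterion is the accumulated loss $\sum_{t\in J}\ell(r_\tau(x_t,S_t))$, of which the TLS error is the main example.

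A moderate increase of degree does not make these tasks trivial. The points of the ball within distance $r$ of a surface of degree $M$ have volume $O(Mr)$ for fixed $n$ (Wongkew, 1993). When the data lie very near $Z$, the learner must therefore locate each new point within a very thin set.

Costs are counted in exact real arithmetic. Comparisons, square roots, random draws and evaluations of $\ell$ have unit cost.

## 3. A LAYER OF HIGH-ORDER UNITS AS A FITTING DEVICE

Let $f(x)$ be the vector of all $D=\binom{m+n}{n}$ monomials of degree at most $m$. A *layer of order $m$* consists of $D$ linear units with weight matrix $W_t$ and output $W_tf(x)$. We use the grid

$$G_m=\{\tau\nu/m:\ \nu\in\mathbb Z_{\ge0}^n,\ \nu_1+\dots+\nu_n\le m\},$$

which has $D$ points, all of norm at most $\tau$. The initial matrix $W_1$ is the inverse of the matrix with columns $f(g)$, $g\in G_m$. It exists by Lemma 1 of the Appendix.

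On receiving $x_t$, the layer selects a point $\tilde x_t\in x_t+G_m$ at which its output is longest. This small displacement will keep the weights well conditioned. With $f_t=f(\tilde x_t)$ and $z_t=W_tf_t$, the learning rule is

$$W_{t+1}=W_t-\alpha_t\frac{z_tz_t^T}{\|z_t\|^2}W_t,\qquad \alpha_t=1-\frac1{\sqrt{1+\gamma_t}}, \tag{3}$$

where $\gamma_t\in[0,1]$ is the *gain*. This is the anti-Hebbian term of Xu et al. (1992) with the normalization of their eqn (11c), applied to the outputs of the layer. A step costs $O(D^3)$ operations. In terms of $Y_t=(W_t^TW_t)^{-1}$, eqn (3) reads

$$Y_{t+1}=Y_t+\gamma_tw_tf_tf_t^T,\qquad w_t=\frac1{\|z_t\|^2}=\frac1{f_t^TY_t^{-1}f_t}. \tag{4}$$

The rule spreads the outputs over all $D$ directions. On the other hand, the outputs at the points of a surface of degree $d$ lie in a subspace of dimension at most $Dnd/m$. If $m$ is much larger than $nd$, the output at a typical data point must then be nearly orthogonal to the output at the nearest point of the surface, however close the two points are.

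To make this precise, let $\rho_t$ be the least $r\ge\tau$ for which the closed ball $B(x_t,r)$ contains a point $\xi$ with

$$|z_t^TW_tf(\xi)|\le\tfrac12\|z_t\|\,\|W_tf(\xi)\|. \tag{5}$$

Put $\rho_t=\infty$ if there is no such point. The length of the transient will be

$$T_m=12\,mD\ln(44n/\tau). \tag{6}$$

**PROPOSITION 1.** *For all gains $\gamma_t\in[0,1]$, every window $J$ and every surface $Z$ of degree $d$,*

$$\sum_{t\in J:\ \rho_t>r_\tau(x_t,Z)}\gamma_t\ \le\ \frac{8nd}{m}\Big(\sum_{t\in J}\gamma_t+T_m\Big). \tag{7}$$

All proofs are given in the Appendix.

A *draw* from the layer is the polynomial $q(x)=g^TW_tf(x)$, where $g$ is a fresh standard Gaussian vector. The probability that a draw has opposite signs at two points is the angle between their outputs divided by $\pi$. For $\tilde x_t$ and a point satisfying eqn (5), this angle is at least $\pi/3$. Hence, when $\rho_t<\infty$,

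$$\Pr\{q\text{ has a zero in }B(x_t,\rho_t)\}\ge1/3. \tag{8}$$

**THEOREM 1.** *Let $m$ be a power of two. Train layers of orders $m,m/2,\dots,1$ by eqn (3) with $\gamma_t=1$. Let $S_t$ be the zero set of the product of four draws from each layer, so that its degree is less than $8m$. Then for every sequence in the unit ball, every window $J$, every $d$ and every surface $Z$ of degree $d$,*

$$E\,\#\{t\in J:\ Z\text{ wins step }t\}\ \le\ \frac{16nd}{m}\,(|J|+T_m). \tag{9}$$

*The network has $O(D^2)$ weights and uses $O(D^3)$ operations per step.*

Thus degree $O(nd/\varepsilon)$ makes the right side at most $\varepsilon(|J|+T_m)$. For fixed $n$ and small $\tau$, no learner can manage with a degree of smaller order, whatever its computing power.

**PROPOSITION 2.** *Let $1\le d\le M$, and let $\tau$ be sufficiently small in terms of $n$ and $M$. For every learner that proposes surfaces of degree $M$, and every $T$, there are a sequence of length $T$ and a surface of degree $d$ that wins at least $dT/(6M)$ steps in expectation.*

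*Remarks.* (a) The network of Theorem 1 is told neither $d$ nor a noise level, and it computes no distances. (b) Outliers may form the majority. Suppose that a fraction $\beta$ of a window of length at least $T_m$ lies within $r\ge\tau$ of $Z$, and that $m\ge32nd/(\varepsilon\beta)$. Then the proposed surfaces pass within $r$ of all but an expected fraction $\varepsilon$ of these points, wherever the others lie. (c) Since eqn (9) holds on every window, the network follows a changing surface without being reset.

## 4. DATA-DEPENDENT GAINS AND THE TLS ERROR

Theorem 1 does not bound the TLS error, because the few lost steps may carry most of it. We therefore let the gain grow with the error, and we add factors to the fitted polynomial that make large distances unlikely.

Given two draws $q_1,q_2$, put $q=q_1+iq_2$ and

$$\kappa_j=\operatorname{Im}\big[\bar q^{\,2}\big(q\,\partial_j^2q-(\partial_jq)^2\big)\big],\qquad H=q_1\prod_{j:\ \kappa_j\not\equiv0}\kappa_j, \tag{10}$$

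where $1\le j\le n$. We call $H$ a *phase polynomial*, since $\kappa_j=|q|^4\,\partial_j^2\arg q$.

A loss $\ell:(0,\infty)\to[0,1]$ is *admissible* if $\ell(r)$ is nondecreasing and $\ell(r)/r^2$ is nonincreasing. Truncated squares, truncated absolute errors and Tukey's biweight are examples. Given $d$ and $\varepsilon\in(0,1]$, set

$$\delta=\varepsilon/6,\qquad m=\lceil 8nd/\delta\rceil,\qquad N=\lceil\log_{3/2}(126n/\delta)\rceil.$$

One layer of order $m$ is run as follows.

1. Let $S_t$ be the union of a fixed hyperplane through the origin, the zero sets of $N$ draws, and the zero sets of three phase polynomials. All draws are independent.
2. Receive $x_t$ and compute a number $\bar\rho_t$ between $\min\{\rho_t,1\}$ and $(1+\delta)\min\{\rho_t,1\}$.
3. Apply eqn (3) with $\gamma_t=\ell(\bar\rho_t)$.

**THEOREM 2.** *Let $\ell$ be admissible. For every sequence in the unit ball, every window $J$ and every surface $Z$ of degree $d$,*

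$$E\sum_{t\in J}\ell\big(r_\tau(x_t,S_t)\big)\le(1+\varepsilon)\sum_{t\in J}\ell\big(r_\tau(x_t,Z)\big)+\varepsilon T_m. \tag{11}$$

*The degree of $S_t$ is at most $(N+12n+3)m$. A step takes $m^{O(n)}\log(2/(\varepsilon\tau))$ operations, and only the $D^2$ weights are kept between steps.*

The hyperplane ensures that $r_\tau(x_t,S_t)\le1$. For a sequence of length $T$ we may therefore take $\ell(r)=\min\{r^2,1\}$ and $\tau=T^{-1/2}$. For fixed $n$ this gives

$$E\sum_{t\in J}\operatorname{dist}(x_t,S_t)^2\le(1+\varepsilon)\inf_Z\sum_{t\in J}\operatorname{dist}(x_t,Z)^2+O\big(d^{n+1}\varepsilon^{-n}\log 2T\big), \tag{12}$$

where the infimum is over surfaces of degree $d$. The distances on both sides are the true orthogonal distances.

At a further logarithmic cost in degree, the loss need not be chosen beforehand.

**COROLLARY 1.** *Let $a_j=(1+\varepsilon)^{-j}$ for $j=0,1,\dots$, stopping at the first $a_j\le\tau^2$. Run the procedure for each loss $\min\{r^2/a_j,1\}$, and let $S_t$ be the union of the $O(\varepsilon^{-1}\log(2/\tau))$ surfaces. Then for all $J$ and $Z$ as above, and every concave nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$,*

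$$E\sum_{t\in J}\psi\big(r_\tau(x_t,S_t)^2\big)\le(1+\varepsilon)^2\sum_{t\in J}\psi\big(r_\tau(x_t,Z)^2\big)+2\varepsilon\psi(1)T_m.$$

One network thus serves for squared error, absolute error, and the Huber, Cauchy and Tukey losses at every scale.

## 5. LEARNING THE TWO SIDES OF A SURFACE

A unit that fits a hyperplane also reports, by its sign, the side on which a point lies. We now obtain a counterpart for curved surfaces. Each $x_t$ carries an arbitrary label $y_t\in\{-1,1\}$, which must be predicted after $x_t$ is seen and is then revealed.

Run one layer with $\gamma_t=1$. Number the points of $G_m$ as $\tilde x_s$ for $1-D\le s\le0$, with $f_s=f(\tilde x_s)$ and $w_s=1$. Then $Y_t=\sum_{s<t}w_sf_sf_s^T$. Link step $t\ge1$ to each earlier index $s$ with the strength

$$\pi_{ts}=w_sw_t\,(f_s^TY_t^{-1}f_t)^2. \tag{13}$$

**PROPOSITION 3.**

1. *We have $\sum_{s<t}\pi_{ts}=1$. Moreover, $\sum_t\pi_{ts}\le1$ for $s\ge1$, and $\sum_t\pi_{ts}\le2$ for $s\le0$.*
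2. *Let $P$ be a real polynomial of degree at most $d$, and let $\eta>0$. The sum of $\pi_{ts}$ over all $s<t\le T$ such that*
$$\eta/2\le|P(\tilde x_t)|\le2\eta\quad\text{and}\quad P(\tilde x_s)P(\tilde x_t)\le0$$
*is at most $10(nd/m)(T+T_m)$.*

The layer therefore joins the points into fractional chains that seldom cross a surface of low degree. For a point set known in advance, comparable structures are the spanning paths of Chazelle and Welzl (1989) and the polynomial partitions computed by Agarwal, Matoušek, and Sharir (2013). Here the links are formed as the points arrive, and no point is stored.

We run projected gradient descent (Zinkevich, 2003) along the chains. Put $v_s^+=0$ for $s\le0$, and

$$v_t=\sum_{s<t}\pi_{ts}v_s^+,\qquad v_t^+=\max\{-1,\min\{1,\ v_t+2\varepsilon y_t\}\}. \tag{14}$$

The label $1$ is predicted with probability $(1+v_t)/2$. This requires only one further matrix, the Hebbian sum $C_t=\sum_{s<t}v_s^+w_sf_sf_s^T$, because $v_t=w_tf_t^TY_t^{-1}C_tY_t^{-1}f_t$.

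**THEOREM 3.** *Let $\varepsilon\in(0,1]$, and suppose that*

$$m\ge 11\,ndL/\varepsilon^2,\qquad L=\ln m+2d\ln(44n/\tau). \tag{15}$$

*For a polynomial $p\ne0$ of degree at most $d$, let $\operatorname{err}(p)$ be the number of $t\le T$ for which $y_tp(x_t)\le0$ or $p$ has a zero in $B(x_t,2\tau)$. For every labelled sequence in the unit ball, the expected number of mistakes in the first $T$ steps is at most*

$$\min_p\operatorname{err}(p)+\varepsilon(T+T_m). \tag{16}$$

*Remarks.* (a) Condition (15) is met with $m=O\big(nd^2\varepsilon^{-2}\ln(44nd/(\varepsilon\tau))\big)$. The dependence on the margin is therefore polylogarithmic, and a wrongly labelled point adds only one to $\operatorname{err}(p)$, wherever it lies.

(b) The margin can be dropped when the coordinates are multiples of $2^{-b}$. Consider the inequalities $y_tp(x_t)\ge1$ over the points that a given polynomial classifies correctly. By Cramer's rule they have a solution with coefficients at most $2^{\operatorname{poly}(d,b)}$, for fixed $n$. Its zero set stays $2^{-\operatorname{poly}(d,b)}$ away from those points, so one may take $\log(1/\tau)=\operatorname{poly}(d,b)$.

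## 6. CONCLUSIONS

A single minor component of high-order inputs minimizes an algebraic residual. A layer trained by the normalized anti-Hebbian rule controls the orthogonal distance, with no assumption on the noise, the outliers or the order of the data. In fixed dimension and with an enlarged degree, it competes at polynomial cost with every surface of a given degree, both point by point and in TLS error. For the pointwise criterion the enlargement has the optimal order.

The results have limits. The proposed surfaces can have branches far from the data, so they predict the points without identifying the generating surface. The cost is exponential in $n$, and the constants are not optimized. We have given neither simulations nor an analysis of rounding errors.

## APPENDIX

### 1. Three Lemmas on the Learning Rule

**LEMMA 1.** *If $q=a^Tf$ has degree at most $m$ and $\|x\|\le2$, then*

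$$\|a\|_1\le(22n/\tau)^m\max_{g\in G_m}|q(x+g)|.$$

*Proof.* Let $A$ be the maximum. Newton's formula with forward differences of step $\tau/m$ gives

$$q(\xi)=\sum_{|\nu|\le m}\Delta^\nu q(x)\prod_{j=1}^n\binom{m(\xi-x)_j/\tau}{\nu_j},\qquad|\Delta^\nu q(x)|\le2^{|\nu|}A.$$

The product is $1/\nu!$ times a product of $|\nu|$ affine functions of $\xi$, each with coefficient $\ell_1$-norm at most $4m/\tau$. This norm is submultiplicative, and $\sum_{|\nu|=j}1/\nu!=n^j/j!$. Hence

$$\|a\|_1\le A\sum_{j\le m}\frac{(8nm/\tau)^j}{j!}\le A\,(8en/\tau)^m,$$

and $8e<22$. QED.

**LEMMA 2.** *For all gains in $[0,1]$ and all $t$, the condition number of $Y_t$ is at most $K=(44n/\tau)^{6m}$.*

*Proof.* Let $\lambda_t=\lambda_{\min}(Y_t)=\|W_t\|^{-2}$, which is nondecreasing in $t$, and let $\Lambda=2(44n/\tau)^{2m}$. Choose a unit vector $e$ with $\|W_t^Te\|=\|W_t\|$. Lemma 1, applied to $e^TW_tf$, and the choice of $\tilde x_t$ give

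$$\|z_t\|\ge(22n/\tau)^{-m}\|W_t\|.$$

For $\|x\|\le2$ we also have $\|f(x)\|^2\le\sum_{j\le m}\|x\|^{2j}\le2\cdot4^m$. By eqn (4), therefore,

$$Y_{t+1}-Y_t\preceq\gamma_t\Lambda\lambda_tI. \tag{A1}$$

Likewise, for $Y_1=\sum_{g\in G_m}f(g)f(g)^T$, Lemma 1 gives $\lambda_1\ge(22n/\tau)^{-2m}$, so that $\lambda_{\max}(Y_1)\le D\Lambda\lambda_1$.

Fix $t$, and put $\Gamma_s=\gamma_s+\dots+\gamma_{t-1}$ for $1\le s<t$. By eqn (A1),

$$Y_t\preceq Y_s+\Gamma_s\Lambda\lambda_tI\preceq(1+\Gamma_s\Lambda\lambda_t/\lambda_s)\,Y_s.$$

A step of eqn (4) with gain $\gamma$ multiplies the determinant by $1+\gamma\ge2^\gamma$. Thus $2^{\Gamma_s/D}\le1+\Gamma_s\Lambda\lambda_t/\lambda_s$. When $\gamma_s>0$ this says that

$$\lambda_s\le\Lambda\lambda_tF(\Gamma_s),\qquad F(v)=\frac{v}{2^{v/D}-1}.$$

Since $F$ is decreasing,

$$\sum_{s:\ \gamma_s>0}\gamma_sF(\Gamma_s)\le\int_0^\infty F(v)\,dv=\frac{\pi^2D^2}{6\ln^22}\le4D^2.$$

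Summing eqn (A1) now gives

$$\lambda_{\max}(Y_t)\le D\Lambda\lambda_1+\Lambda\sum_{s<t}\gamma_s\lambda_s\le5D^2\Lambda^2\lambda_t.$$

Finally, $D\le(2n)^m$ implies $5D^2\Lambda^2\le K$. QED.

Let $p\ne0$ be a real or complex polynomial of degree at most $d$. Let $U_p$ be the complex space of products $pg$ with $\deg g\le m-d$, with $U_p=\{0\}$ if $d>m$. Put

$$V_p=\{v\in\mathbb C^D:\ a^Tv=0\text{ whenever }a^Tf\in U_p\}.$$

Let $u_t=z_t/\|z_t\|$, and let $c_t(p)$ be the length of the orthogonal projection of $u_t$ on $W_tV_p$.

**LEMMA 3.** *For all gains in $[0,1]$ and every window $J$,*

$$\sum_{t\in J}\gamma_tc_t(p)^2\le\frac{2nd}{m}\Big(\sum_{t\in J}\gamma_t+T_m\Big). \tag{A2}$$

*Proof.* Let $h=\dim V_p$. If $d\le m$, then

$$\frac hD=1-\prod_{j=1}^n\Big(1-\frac d{m+j}\Big)\le\frac{nd}m.$$

The bound $h/D\le nd/m$ is trivial if $d>m$. Let the columns of $Q$ be an orthonormal basis of $V_p$, and put

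$$\Phi_t=\ln\det(Q^*W_t^TW_tQ)-\frac hD\ln\det(W_t^TW_t).$$

Both terms of this difference lie between $h\ln\lambda_{\min}(W_t^TW_t)$ and $h\ln\lambda_{\max}(W_t^TW_t)$. Thus $|\Phi_t|\le h\ln K$ by Lemma 2. By eqn (3),

$$W_{t+1}^TW_{t+1}=W_t^T\Big(I-\frac{\gamma_t}{1+\gamma_t}u_tu_t^T\Big)W_t.$$

The determinant formula for a rank-one update yields

$$\Phi_{t+1}-\Phi_t=\ln\Big(1-\frac{\gamma_tc_t^2}{1+\gamma_t}\Big)+\frac hD\ln(1+\gamma_t)\le-\frac{\gamma_tc_t^2}2+\frac hD\gamma_t.$$

Summing over $J$ gives

$$\frac12\sum_{t\in J}\gamma_tc_t^2\le\frac hD\Big(\sum_{t\in J}\gamma_t+2D\ln K\Big),$$

and $2D\ln K=T_m$. QED.

### 2. The Proof of Proposition 1

Let $Z$ be the zero set of $p$, and let $\xi$ be a point of $Z$ nearest to $x_t$. Every member of $U_p$ vanishes at $\xi$, so $f(\xi)\in V_p$. Consequently

$$|u_t^TW_tf(\xi)|\le c_t(p)\,\|W_tf(\xi)\|.$$

If $c_t(p)\le1/2$, then $\xi$ satisfies eqn (5), and $\rho_t\le r_\tau(x_t,Z)$. The left side of eqn (7) is therefore at most $4\sum_{t\in J}\gamma_tc_t(p)^2$. Apply Lemma 3. QED.

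### 3. The Proof of Theorem 1

Write $m=2^k$, and let layer $j$ have order $m/2^j$ for $0\le j\le k$. Call a layer *bad* at step $t$ if its radius $\rho_t$ exceeds $r_\tau(x_t,Z)$. This property does not depend on the draws. By Proposition 1, layer $j$ is bad on at most $8nd\,2^j(|J|+T_m)/m$ steps of $J$.

Let $j(t)$ be the first bad layer, or $k+1$ if there is none. If $Z$ wins step $t$, then all $4j(t)$ draws from the preceding layers miss their balls $B(x_t,\rho_t)$. By eqn (8) this has probability at most $(2/3)^{4j(t)}\le4^{-j(t)}$. The expected number of wins is thus at most

$$\frac{8nd}m(|J|+T_m)\sum_{j=0}^k2^{-j}+\frac{|J|}{4m^2}.$$

The sum equals $2-1/m$, and eqn (9) follows.

The degree of $S_t$ is at most $4(2m-1)$. Each layer has at most $2/3$ as many units as the preceding one, which gives the stated costs. QED.

### 4. The Proof of Proposition 2

Cut the unit ball by the $2M$ hyperplanes on which the first coordinate equals $j/(4M)$, $1\le j\le2M$. Let $\mu$ be the equal mixture of the uniform distributions on these sections. A surface of degree $M$ contains at most $M$ of the hyperplanes and meets the others in null sets. Its $\mu$-measure is therefore at most $1/2$.

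We claim that for small $\tau$ the closed $\tau$-neighbourhood of every such surface has measure at most $2/3$. Otherwise there are polynomials $q_k$ with unit coefficient vectors, and numbers $\tau_k\to0$, whose neighbourhoods have measure above $2/3$. Pass to a subsequence with $q_k\to q\ne0$. The points that lie in infinitely many of the neighbourhoods have measure at least $2/3$, and $q$ vanishes at all of them. This is a contradiction.

Draw the $x_t$ independently from $\mu$. Let $Z$ be the union of $d$ of the hyperplanes, chosen uniformly and independently of everything else. At each step, $\operatorname{dist}(x_t,S_t)>\tau$ with probability at least $1/3$. Given $x_t$ and $S_t$, the point lies on $Z$ with probability $d/(2M)$. So $Z$ wins the step with probability at least $d/(6M)$. Some fixed sequence and fixed $Z$ attain at least this average. QED.

### 5. The Proof of Theorem 2

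Fix a step with $\rho=\rho_t\le1$, and let $\xi\in B(x_t,\rho)$ satisfy eqn (5). For one phase polynomial $H$, let $\omega\in[0,\pi]$ be the angle between the complex numbers $q(\tilde x_t)$ and $q(\xi)$. Almost surely it is defined and positive.

*First, $H$ has a zero in $B(x_t,\rho+R)$, where $R=2\pi\sqrt n\,\rho/\omega$.* Suppose not. Then $q_1$ has constant sign on this ball, and $\varphi=\arctan(q_2/q_1)$ is smooth there, with values in $(-\pi/2,\pi/2)$. We have $|\varphi(\xi)-\varphi(\tilde x_t)|=\omega$ and $\|\xi-\tilde x_t\|\le2\rho$. By the mean value theorem there are $\xi_0\in B(x_t,\rho)$ and a coordinate $j$ with

$$|\partial_j\varphi(\xi_0)|\ge\frac{\omega}{2\rho\sqrt n}=\frac\pi R.$$

Consider the segment of length $2R$ in direction $j$ centred at $\xi_0$. On it, $\kappa_j$ either vanishes identically or has no zero, so $\partial_j\varphi$ is monotone. On one half of the segment, $\partial_j\varphi$ therefore keeps its sign and has modulus at least $\pi/R$. Then $\varphi$ changes by at least $\pi$, which is impossible.

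*Second, $\omega$ is rarely small.* Let $c\in[-1/2,1/2]$ be the cosine of the angle between the outputs at $\tilde x_t$ and $\xi$. Up to a positive factor, $q(\xi)/q(\tilde x_t)$ is distributed as $c+\sqrt{1-c^2}\,\zeta_2/\zeta_1$, where $\zeta_1,\zeta_2$ are independent standard complex Gaussians. The density of this variable at $\zeta\in\mathbb C$ is

$$\frac{1-c^2}{\pi(1+|\zeta|^2-2c\operatorname{Re}\zeta)^2}\le\frac{1+|c|}{1-|c|}\cdot\frac1{\pi(1+|\zeta|^2)^2}.$$

The last fraction is a rotation-invariant probability density, and the factor before it is at most 3. Hence $\Pr\{\omega\le\theta\}\le3\theta/\pi$ for $\theta>0$. Together with the first part, this shows that $H$ has no zero in $B(x_t,(1+s)\rho)$ with probability at most $a/s$, where $a=6\sqrt n$.

*Third, the expected loss of a step is at most $(1+\delta)\gamma_t$.* Put $X=\max\{1,\operatorname{dist}(x_t,S_t)/\rho\}$. By eqn (8) and independence,

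$$\Pr\{X>1+s\}\le(2/3)^N\min\{1,(a/s)^3\}.$$

Integrating against $2(1+s)\,ds$ gives

$$EX^2\le1+(2/3)^N(3a+3a^2)\le1+126n\,(2/3)^N\le1+\delta.$$

Since $\rho\ge\tau$, we have $r_\tau(x_t,S_t)\le X\rho$. Admissibility now gives

$$E\,\ell\big(r_\tau(x_t,S_t)\big)\le(1+\delta)\gamma_t. \tag{A3}$$

If $\rho_t>1$, then eqn (A3) holds because $r_\tau(x_t,S_t)\le1\le\bar\rho_t$.

*Fourth, we sum the gains.* They do not depend on the draws. Put $\Gamma=\sum_{t\in J}\gamma_t$ and $\mathcal L=\sum_{t\in J}\ell(r_\tau(x_t,Z))$. Whenever $\rho_t\le r_\tau(x_t,Z)$, admissibility gives $\gamma_t\le(1+\delta)^2\ell(r_\tau(x_t,Z))$. Proposition 1 bounds the remaining gains, so

$$\Gamma\le(1+\delta)^2\mathcal L+\delta(\Gamma+T_m).$$

By eqn (A3), the left side of eqn (11) is at most

$$\frac{(1+\delta)^3}{1-\delta}\mathcal L+\frac{\delta(1+\delta)}{1-\delta}T_m.$$

For $0<\delta\le1/6$ the two coefficients are at most $1+6\delta$ and $6\delta$. This proves eqn (11).

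Each $\kappa_j$ has degree at most $4m-2$, which gives the bound on the degree. For $r\ge\tau$, the condition $\rho_t\le r$ is the solvability of two polynomial inequalities of degree at most $2m$ in $n$ real variables. The solvability of $k$ inequalities of degree at most $e$ in $n$ variables can be decided in $(ke)^{O(n)}$ arithmetic operations and comparisons (Renegar, 1992). Bisection of $[\tau,1]$ finds $\bar\rho_t$ with $O(\log(2/(\varepsilon\tau)))$ such decisions. The remaining work takes $m^{O(n)}$ operations. QED.

### 6. The Proof of Corollary 1

Let $\psi_0$ interpolate $\psi$ linearly between the nodes $0$ and $a_j$, and be constant beyond 1. By concavity, $\psi_0\le\psi$ and

$$\psi_0(v)=\sum_jb_j\min\{v/a_j,1\},\qquad b_j\ge0,\quad\sum_jb_j=\psi(1).$$

For $a_{j+1}\le v\le a_j$ we have

$$\psi(v)\le\psi(a_j)\le(1+\varepsilon)\psi(a_{j+1})\le(1+\varepsilon)\psi_0(v).$$

These intervals cover all possible values of $r_\tau(x_t,S_t)^2$. The union $S_t$ is at least as close to $x_t$ as each of its parts. Multiply eqn (11) for the $j$th loss by $(1+\varepsilon)b_j$ and add. QED.

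### 7. The Proof of Proposition 3

For part (1), the sum over $s$ is $w_tf_t^TY_t^{-1}Y_tY_t^{-1}f_t=1$. With $\gamma_t=1$, eqn (4) gives

$$Y_{t+1}^{-1}=Y_t^{-1}-\tfrac12w_tY_t^{-1}f_tf_t^TY_t^{-1}.$$

The nonnegative number $w_sf_s^TY_t^{-1}f_s$ thus falls by $\pi_{ts}/2$ at each step $t>s$. It equals $1/2$ at $t=s+1$ when $s\ge1$, and it equals 1 at $t=1$ when $s\le0$. This bounds the sums over $t$.

For part (2), fix $t$ and work in the complex $L^2$ space of the measure that gives mass $w_s$ to $\tilde x_s$ for $s<t$. Inner products are linear in the first argument. Since $W_tY_tW_t^T=I$, the map $e\mapsto e^TW_tf$ is an isometry from $\mathbb C^D$ onto the polynomials of degree at most $m$. The polynomial $k=u_t^TW_tf$ satisfies

$$\|k\|=1,\qquad\pi_{ts}=w_sk(\tilde x_s)^2,\qquad\langle q,k\rangle=\frac{q(\tilde x_t)}{\|z_t\|}\quad\text{if }\deg q\le m. \tag{A4}$$

Let $p=P+i\eta$ and $c=c_t(p)$. Under the isometry, $U_p$ corresponds to the orthogonal complement of the complex conjugate of $W_tV_p$. As $u_t$ is real, the distance from $k$ to $U_p$ is $c$. The projection $k'$ of $k$ on $U_p$ therefore satisfies

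$$\|k-k'\|=c,\qquad\|k'\|^2=\langle k',k\rangle=1-c^2.$$

The function $\chi=(P-i\eta)/(P+i\eta)$ has modulus one on $\mathbb R^n$, and $\chi k'$ is a polynomial of degree at most $m$. Put $\chi_0=\chi(\tilde x_t)$. By eqn (A4),

$$\langle\chi k',k\rangle=\chi_0\langle k',k\rangle=\chi_0(1-c^2).$$

It follows that $\|\chi k'-\chi_0k\|^2=(1-c^2)+1-2(1-c^2)=c^2$. Also $\|\chi k-\chi k'\|=c$. The triangle inequality gives

$$\sum_{s<t}\pi_{ts}\,|\chi(\tilde x_s)-\chi_0|^2=\|(\chi-\chi_0)k\|^2\le4c^2. \tag{A5}$$

With $\theta_s=\arctan(P(\tilde x_s)/\eta)$, we have $|\chi(\tilde x_s)-\chi_0|=2|\sin(\theta_s-\theta_t)|$. For the pairs counted in part (2), $|\theta_s-\theta_t|$ lies between $\arctan\frac12$ and $\pi-\arctan\frac12$. For these pairs, then, $|\chi(\tilde x_s)-\chi_0|^2\ge4/5$. By eqn (A5), step $t$ contributes at most $5c_t(p)^2$. Sum over $t$ and apply Lemma 3. QED.

### 8. The Proof of Theorem 3

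Scale $p$ to have coefficient $\ell_1$-norm one, and put

$$\hat p(x)=\sum_{g\in G_d}p(x+g),\qquad\eta_0=\Big(\frac{\tau}{22n}\Big)^d.$$

Then $|\hat p(x)|\le(6n)^d$ for $\|x\|\le2$. If step $t$ is not counted in $\operatorname{err}(p)$, then $y_tp>0$ throughout $B(x_t,2\tau)$, which contains $\tilde x_t+G_d$. Lemma 1, with $d$ in place of $m$, then gives $y_t\hat p(\tilde x_t)\ge\eta_0$.

Divide $(-\eta_0,\eta_0)$ into $m$ equal open intervals. One of them contains at most $T/m$ of the values $\hat p(\tilde x_t)$, $1\le t\le T$. Let $\theta$ be its midpoint and put $P=\hat p-\theta$. Define $\sigma_s=1$ if $P(\tilde x_s)\ge0$, and $\sigma_s=-1$ otherwise. Since $|\theta|<\eta_0$, we have $\sigma_t\ne y_t$ on at most $\operatorname{err}(p)$ steps.

Except on at most $T/m$ steps, $|P(\tilde x_t)|$ lies in $[\eta_0/m,\ 2(6n)^d]$. This range is covered by at most

$$1+\log_4\big(2m(132n^2/\tau)^d\big)\le L$$

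intervals of the form $[\eta/2,2\eta]$. Proposition 3 and eqn (15) therefore give

$$A:=\sum_{t=1}^T\ \sum_{s<t:\ \sigma_s\ne\sigma_t}\pi_{ts}\le\frac Tm+\frac{10ndL}m(T+T_m)\le\varepsilon^2(T+T_m). \tag{A6}$$

Projection on $[-1,1]$ does not increase the distance to $\sigma_t$. Thus eqn (14) implies

$$4\varepsilon\,y_t(\sigma_t-v_t)\le(v_t-\sigma_t)^2-(v_t^+-\sigma_t)^2+4\varepsilon^2. \tag{A7}$$

By convexity, $(v_t-\sigma_t)^2\le\sum_{s<t}\pi_{ts}(v_s^+-\sigma_t)^2$. When $\sigma_s\ne\sigma_t$, the square on the right is at most 4. Summing over $t$ and using part (1) of Proposition 3, we obtain

$$\sum_{t=1}^T(v_t-\sigma_t)^2\le\sum_{s=1}^T(v_s^+-\sigma_s)^2+2D+4A. \tag{A8}$$

The probability of a mistake at step $t$ is $(1-y_tv_t)/2$. By eqns (A7) and (A8), the expected number of mistakes exceeds $\#\{t\le T:\sigma_t\ne y_t\}$ by

$$\frac12\sum_{t=1}^Ty_t(\sigma_t-v_t)\le\frac D{4\varepsilon}+\frac A{2\varepsilon}+\frac{\varepsilon T}2.$$

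Finally, eqns (6) and (15) give $D\le\varepsilon^2T_m$. With eqn (A6), the right side is at most $\varepsilon(T+T_m)$. QED.
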